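\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Predicting Ground State Properties:\\
A Short Proof of Constant Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wanner, Lewis, Bhattacharyya, Dubhashi and Gheorghiu showed that ridge
regression learns the ground state expectation of a known observable,
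throughout a gapped phase, from a number of examples that does not depend on
the number $n$ of qubits. Their proof rests on earlier approximation lemmas
derived from the spectral flow, and on Rademacher complexity. We prove the same
theorem, for the same algorithm, from first principles and with a better
dependence on the error. The spectral flow is replaced by a Gaussian average of
one scalar function, and Rademacher complexity by the variance of one random
matrix. The argument also covers their neural network model. It gives constant
sample complexity if the last layer obeys summable bounds fixed in advance, and
$\cO(\log n)$ otherwise. We show that the logarithm is necessary for an unknown
observable, so their neural network guarantee needs such a correction.
\end{abstract}

\section{Introduction}

Ground states of local Hamiltonians are hard to compute, but their properties
can be learned from examples. Suppose that a gapped Hamiltonian $H(x)$ on $n$
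qubits depends on parameters $x$, and that an observable $O$ has been measured
in the ground state $\rho(x)$ at $N$ random values of $x$. A classical machine
learning (ML) algorithm is asked to predict $\tr(O\rho(x))$ at a fresh value,
with mean squared error $\epsilon$.

Huang et al.~\cite{huang} solved this problem with $N=n^{\cO(1/\epsilon)}$
examples. Using the geometry of the system, Lewis et al.~\cite{lewis} lowered
this to $\log(n)\,2^{\polylog(1/\epsilon)}$. Onorati et al.~\cite{onorati}
obtained related bounds that include thermal phases, and \v{S}m\'id and
Bondesan~\cite{smid} treated long-range and equivariant systems. Wanner et
al.~\cite{wanner} then removed the dependence on $n$ when $O$ is known. They
also stated a guarantee with constant $N$ for a neural network that is not told
$O$.

The proof in~\cite{wanner} imports most of its work. The approximation of
ground state properties comes from~\cite{lewis}, where it is derived from the
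spectral flow~\cite{hw,bmns} through tail estimates for a specially constructed
weight function. Generalization comes from a Rademacher complexity
bound~\cite[Theorem 26.12]{ssbd}. The neural network is analyzed separately, by
quasi-Monte Carlo theory. This suggests two questions.

\begin{question}
Does constant sample complexity have a short proof that uses none of these
tools?
\end{question}

\begin{question}
How much does such a proof give for neural networks?
\end{question}

We answer the first with a self-contained proof of the main theorem
of~\cite{wanner} (Theorems 1 and 4 there).

\begin{theorem}[Informal]
Let $H(x)$ be gapped and geometrically local in $d$ dimensions, and let $O$ be
a known sum of local observables with $\norm{O}\le1$. For every distribution of
$x$, ridge regression learns $\tr(O\rho(x))$ to error $\epsilon$ from
$2^{\cO(\log^{d+1}(1/\epsilon))}$ examples, in time linear in $n$.
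\end{theorem}

The parameters of~\cite{wanner} give the exponent $2d+1$ in place of $d+1$.
Beyond linear algebra and calculus, we use only the inequalities of Gr\"onwall
and McDiarmid. We prove even the Lieb--Robinson bound that we need.

The answer to the second question differs from the statement in~\cite{wanner}.

\begin{theorem}[Informal]
For every distribution of $x$, the network of~\cite{wanner} with bounded
weights generalizes from $\cO(\log n)$ examples at fixed error. A constant
number suffices if the weights of its last layer obey summable bounds fixed in
advance. Any learner that is not told $O$ needs $\Omega(\log n)$ examples.
\end{theorem}

\section{Preliminaries}

\subsection{Problem statement}

We work in the setting of~\cite{lewis,wanner}, with the range of the
interactions and observables as the unit of length.

\begin{enumerate}[(a)]
\item \emph{Geometry.} The $n$ qubits carry a metric in which a ball of radius
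$s$ contains $\cO((1+s)^d)$ qubits. A set of qubits is \emph{local} if its
diameter is at most $1$. Distances between operators are distances between
their supports.
\item \emph{Hamiltonian.} $H(x)=\sum_j h_j(\vec x_j)$, where $x\in[-1,1]^m$ is
split into disjoint blocks $\vec x_j$ of $\cO(1)$ coordinates. Each $h_j$ acts
on a fixed local set and is continuously differentiable, with $\norm{h_j}\le1$
and $\norm{\partial_c h_j}\le1$ for every coordinate $c$. Each qubit belongs to
$\cO(1)$ terms.
\item \emph{Ground state.} $\rho(x)$ is the normalized projector onto the
lowest eigenspace of $H(x)$, which may be degenerate. For every $x$, all other
eigenvalues are higher by at least $\gamma>0$.
\item \emph{Observable.} $O=\sum_{P\in S}\alpha_PP$ is Hermitian with
$\norm{O}\le1$. Here $S$ is the set of Pauli strings with local support,
including the identity, so $|S|=\cO(n)$.
\end{enumerate}

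Unmarked norms are operator norms. Constants depend only on $d$, $\gamma$ and
the constants in (a) and (b). We write
\[
f_P(x)=\tr(P\rho(x)),\qquad f(x)=\tr(O\rho(x))=\sum_{P\in S}\alpha_Pf_P(x).
\]
The training inputs $x_1,\dots,x_N$ are drawn independently from an arbitrary
unknown distribution $\cD$. The labels are any numbers with
$|y_\ell-f(x_\ell)|\le\epsilon_2$. For a function $h$, put
\[
\norm{h}_\cD^2=\E_{x\sim\cD}h(x)^2,\qquad
\norm{h}_N^2=\frac1N\sum_{\ell=1}^Nh(x_\ell)^2 .
\]
The prediction error of $h$ is $\norm{h-f}_\cD^2$, and its training error is
$\norm{h-y}_N^2=\frac1N\sum_\ell(h(x_\ell)-y_\ell)^2$.

\subsection{Review of previous algorithm}

The algorithm of~\cite{wanner} has three hyperparameters: a radius $\delta_1$,
a mesh $\delta_2$ with $1/\delta_2$ an integer, and a norm bound $\Lambda$. Let
$r_{c,P}$ be the distance from $P$ to the term $h_j$ that depends on $x_c$, and
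let $I_P=\{c:r_{c,P}\le\delta_1\}$. For the identity, $I_P$ is empty.

Define $z_P(x)$ by rounding each coordinate in $I_P$ to the nearest multiple of
$\delta_2$, with ties rounded up, and setting all other coordinates to zero.
Let $X_P$ be the range of $z_P$. The fibers of $z_P$ are the cells called
$T_{z,P}$ in~\cite{lewis,wanner}. The features of~\cite{lewis} and their
weighted versions from~\cite{wanner} are indexed by $P\in S$ and $z\in X_P$:
\[
\phi(x)_{z,P}=\mathbf 1[z_P(x)=z],\qquad
\tilde\phi(x)_{z,P}=\sign(\alpha_P)\sqrt{|\alpha_P|}\;\phi(x)_{z,P}.
\]
The algorithm outputs $h^*=\w^*\cdot\tilde\phi$, where $\w^*$ solves the ridge
regression problem
\begin{equation}\label{eq:ridge}
\min_{\norm{\w}_2\le\Lambda}L(\w),\qquad L(\w)=\norm{\w\cdot\tilde\phi-y}_N^2 .
\end{equation}

\section{Main results}

\subsection{Constant sample complexity}

\begin{theorem}[Constant sample complexity]\label{thm:main}
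Let $0<\epsilon_1,\epsilon_2<1/e$ and $0<\delta<1$. There are efficiently
computable $\delta_1,\delta_2,\Lambda$ and
\[
N=\log(2/\delta)\,2^{\cO(\log^{d+1}(1/\epsilon_1))}
\]
such that, given $N$ examples, with probability at least $1-\delta$,
\[
\E_{x\sim\cD}|h^*(x)-\tr(O\rho(x))|^2\le(\epsilon_1+\epsilon_2)^2 .
\]
This holds for every feasible $\w^*$ whose training error is within
$(\epsilon_1/5)^2$ of the minimum in~\eqref{eq:ridge}. Finding such a $\w^*$
and evaluating $h^*(x)$ take time
$n\log(2/\delta)\,2^{\cO(\log^{d+1}(1/\epsilon_1))}$.
\end{theorem}

For $\epsilon<1/e$, the choice $\epsilon_1=\epsilon/2$, $\epsilon_2=\epsilon$
gives prediction error at most $9\epsilon^2/4<\epsilon$. This is Theorem 4
of~\cite{wanner}, including its running time. (We write $\log(2/\delta)$ so that
the bound remains meaningful for $\delta$ near $1$.) The detailed version,
Theorem 12 there, allows a further additive error $\epsilon_3$ and therefore
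follows as well.

\subsubsection{Proof ideas}

The first step shows that $\partial_cf_P$ decays exponentially in
$r=r_{c,P}$. This derivative is the value at $t=0$ of
\[
F(t)=\tr\big(e^{itH}Pe^{-itH}\,\partial_c\rho\big).
\]
By locality, $F$ is almost constant up to times of order $r$. By the gap, $F$
has no frequency in $(-\gamma,\gamma)$. Its average over a Gaussian time is
thus close both to $F(0)$ and to $0$. Both estimates are Gaussian integrals in
closed form. Integrating the derivative from $x$ to $z_P(x)$ then handles
truncation and discretization together.

The second step compares $h^*$ with a fixed linear approximation $g$ of $f$.
Least squares is a projection onto a convex set containing $g$, so $h^*-g$ is
small on the sample. Now $h^*-g$ is linear in the features, so its mean square
is a quadratic form in their second moment matrix. It remains to estimate this
one matrix, which depends on neither the labels nor the hypothesis. Its
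variance is independent of $n$ because
$\norm{\tilde\phi(x)}_2^2=\sum_P|\alpha_P|=\cO(1)$.

The ingredients have the following sources. The algorithm and the idea of
weighting the features are from~\cite{wanner}. The bound on
$\sum_P|\alpha_P|$, and its proof by a product test state, are
from~\cite{lewis}; we organize that proof by a greedy coloring.
Lemma~\ref{lem:lr} is the Lieb--Robinson bound~\cite{lr}, with a version of the
usual proof~\cite{hk,ns}. Gaussian time filters for gapped systems go back to
Hastings~\cite{hastings,hk}. Exponential decay of the response to a local
perturbation is also known. De Roeck and Sch\"utz~\cite{drs} obtain it from
Gaussian approximations of spectral projectors and a Dyson series. The closest
result to Lemma~\ref{lem:response} is that of Wang and Hazzard~\cite{wh} (see
also~\cite{wfh}), who start from the same perturbation formula and finish by
complex analysis. Lemma~\ref{lem:moment} is standard in kernel
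methods~\cite{stc,zb}. Our contribution is the short route through these ideas,
together with its consequences below.

\subsection{Rigorous guarantees for neural networks}

The network of~\cite{wanner} has the form
$f^{\Theta,w}=\sum_{P\in S}w_Pf_P^{\theta_P}$, where the local model
$f_P^{\theta_P}$ reads only the coordinates in $I_P$. For $B\ge1$, call it
\emph{$B$-regular} if $\norm{w}_1\le B$ and every local model is bounded by $B$
and is $B$-Lipschitz for the maximum norm.

The local models in~\cite{wanner} have two hidden $\tanh$ layers of width $W$
and parameters bounded by $W_{\max}$. They are therefore bounded by
$(W+1)W_{\max}$ and have Lipschitz constant at most $|I_P|W^2W_{\max}^3$. The
training objective there is $\norm{f^{\Theta,w}-y}_N^2+\lambda\norm{w}_1$, so
$\norm{w}_1$ is at most the objective divided by $\lambda$.

\begin{theorem}[Neural network guarantee]\label{thm:nn}
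Let $\epsilon_1,\epsilon_2,\delta$ be as in Theorem~\ref{thm:main}. Let
$\delta_1\le\polylog(1/\epsilon_1)$ be at least the radius used there, and let
$B\le2^{\polylog(1/\epsilon_1)}$. In each of the following cases, with
probability at least $1-\delta$, all the networks described satisfy
\[
\norm{f^{\Theta,w}-f}_\cD\le\norm{f^{\Theta,w}-y}_N+\epsilon_1+\epsilon_2 .
\]
\begin{enumerate}[(i)]
\item $N=\log(2/\delta)\,2^{\polylog(1/\epsilon_1)}$, and the network is
$B$-regular with $|w_P|\le b_P$ for all $P$. Here $b$ is any nonnegative vector
with $\norm{b}_1\le B$ that is fixed before the data are drawn.
\item $N=\log(2n/\delta)\,2^{\polylog(1/\epsilon_1)}$, and the network is
$B$-regular.
\end{enumerate}
\end{theorem}

For example, with $\epsilon_1=\epsilon/10$ and $\epsilon_2=\epsilon$, training
error at most $\epsilon/10$ implies prediction error at most $\epsilon$. When
$O$ is known, one can take $b_P=|\alpha_P|$. We need neither the assumptions
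of~\cite{wanner} on the density of $\cD$ nor those on mixed derivatives of $H$.

Theorem 5 of~\cite{wanner} asserts a sample size independent of $n$ without the
restriction in (i). We do not prove that statement, because the next result
shows that it is false.

\begin{theorem}[Unknown observables]\label{thm:lower}
For every $n$ there is a family $H(x)$ of noninteracting qubits satisfying
\textup{(a)--(c)} with the following property. Let $\cD$ be uniform and
$\epsilon\le1/16$. For any learner that receives $N$ examples and is not told
$O$, there are $O\in\{Z_1,\dots,Z_n\}$ and a labeling with error at most
$\epsilon$ for which it achieves prediction error at most $\epsilon$ with
probability at most $(2/\epsilon)^N/n$.

This applies in particular to a learner that always returns a network with
$W_{\max}=2$, $\norm{w}_1=1$ and training objective at most
$\epsilon^2+\lambda$.
\end{theorem}

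In Appendix C.3 of~\cite{wanner}, the concentration bound for a weighted sum of
discrepancies treats the weights $w$ as fixed, whereas trained weights depend
on the sample. The vector $b$ in (i) supplies the missing independence.

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses the Hamiltonian only through the decay
of the first derivatives $\partial_cf_P$. It therefore applies to any family of
states that satisfies Lemma~\ref{lem:response}. Theorem~\ref{thm:lower} shows
why the observable must be known: otherwise the learner has to find out where
$O$ acts. At fixed small error, the factor $\log n$ in~\cite{lewis} is thus
optimal for labels with bounded noise. We have not determined the optimal
dependence on $\epsilon$.

\begin{thebibliography}{99}\small
\bibitem{huang} H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill.
Provably efficient machine learning for quantum many-body problems.
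\emph{Science} 377, eabk3333, 2022.
\bibitem{lewis} L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng and
J. Preskill. Improved machine learning algorithm for predicting ground state
properties. \emph{Nat. Commun.} 15, 895, 2024. arXiv:2301.13169.
\bibitem{onorati} E. Onorati, C. Rouz\'e, D. Stilck Fran\c{c}a and J. D. Watson.
Efficient learning of ground \& thermal states within phases of matter.
arXiv:2301.12946.
\bibitem{smid} \v{S}. \v{S}m\'id and R. Bondesan. Efficient learning of
long-range and equivariant quantum systems. arXiv:2312.17019.
\bibitem{wanner} M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi and
A. Gheorghiu. Predicting ground state properties: constant sample complexity
and deep learning algorithms. arXiv:2405.18489. Theorem numbers refer to the
arXiv version.
\bibitem{hw} M. B. Hastings and X.-G. Wen. Quasiadiabatic continuation of
quantum states. \emph{Phys. Rev. B} 72, 045141, 2005.
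\bibitem{bmns} S. Bachmann, S. Michalakis, B. Nachtergaele and R. Sims.
Automorphic equivalence within gapped phases of quantum lattice systems.
\emph{Commun. Math. Phys.} 309, 835--871, 2012.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine
Learning}. Cambridge University Press, 2014.
\bibitem{lr} E. H. Lieb and D. W. Robinson. The finite group velocity of
quantum spin systems. \emph{Commun. Math. Phys.} 28, 251--257, 1972.
\bibitem{hk} M. B. Hastings and T. Koma. Spectral gap and exponential decay of
correlations. \emph{Commun. Math. Phys.} 265, 781--804, 2006.
\bibitem{ns} B. Nachtergaele and R. Sims. Lieb--Robinson bounds and the
exponential clustering theorem. \emph{Commun. Math. Phys.} 265, 119--130, 2006.
\bibitem{hastings} M. B. Hastings. Lieb--Schultz--Mattis in higher dimensions.
\emph{Phys. Rev. B} 69, 104431, 2004.
\bibitem{drs} W. De Roeck and M. Sch\"utz. Local perturbations perturb
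exponentially locally. arXiv:1501.04571.
\bibitem{wh} Z. Wang and K. R. A. Hazzard. Locality of gapped ground states in
systems with power-law decaying interactions. arXiv:2208.13057.
\bibitem{wfh} Z. Wang, M. Foss-Feig and K. R. A. Hazzard. Bounding the
finite-size error of quantum many-body dynamics simulations.
\emph{Phys. Rev. Research} 3, L032047, 2021.
\bibitem{stc} J. Shawe-Taylor and N. Cristianini. Estimating the moments of a
random vector with applications. \emph{Proc. GRETSI}, 2003.
\bibitem{zb} L. Zwald and G. Blanchard. On the convergence of eigenspaces in
kernel principal component analysis. \emph{Advances in Neural Information
Processing Systems} 18, 2005.
\bibitem{mcd} C. McDiarmid. On the method of bounded differences.
\emph{Surveys in Combinatorics}, 148--188, 1989.
\end{thebibliography}

\appendix
\section*{Appendices}

Appendices~\ref{app:approx} and~\ref{app:main} contain the whole proof of
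Theorem~\ref{thm:main}. Appendix~\ref{app:nn} proves Theorems~\ref{thm:nn}
and~\ref{thm:lower}. Throughout, $\eta=\epsilon_1/5$.

\section{Approximation of ground state properties}\label{app:approx}

In the first two lemmas, fix $x$ and a non-identity $P\in S$, and write
$H=H(x)$ and $P(t)=e^{itH}Pe^{-itH}$.

\begin{lemma}[Lieb--Robinson bound]\label{lem:lr}
There is a constant $v>0$ such that every $V$ supported in a nonempty local set
$U$, with $\norm{V}\le1$, satisfies
$\norm{[V,P(t)]}\le2e^{v|t|-\dist(U,P)}$.
\end{lemma}

\begin{proof}
Replacing $H$ by $-H$ if necessary, take $t\ge0$. Let $M(t)$ be the maximum of
$e^{\dist(U,P)}\norm{[V,P(t)]}$ over all such $U$ and $V$. Then $M(0)\le2$. Fix
$U$ and $V$, and put $r=\dist(U,P)$. Write $H=H_0+H_1$, where $H_1$ collects the
terms that meet $U$. There are at most $\Delta=\cO(1)$ of them, each at distance
at least $r-1$ from $P$. The operator $Q(t)=e^{-itH_0}P(t)e^{itH_0}$ therefore
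satisfies
\[
\norm{Q'(t)}=\norm{[H_1,P(t)]}\le\Delta e^{1-r}M(t).
\]
Since $H_0$ commutes with $V$,
\[
\norm{[V,P(t)]}=\norm{[V,Q(t)]}
\le\norm{[V,P]}+2\Delta e^{1-r}\int_0^tM(s)\,ds .
\]
Hence $M(t)\le2+v\int_0^tM(s)\,ds$ with $v=2e\Delta$, and Gr\"onwall's
inequality gives $M(t)\le2e^{vt}$.
\end{proof}

\begin{lemma}[Decay of derivatives]\label{lem:response}
There are constants $C,\mu>0$ such that
$|\partial_cf_P(x)|\le Ce^{-\mu r_{c,P}}$ for every coordinate $c$.
\end{lemma}

\begin{proof}
Let $E_0$ be the ground energy and $\Pi$ the ground projector. By the gap, $\Pi$
is locally a contour integral of the resolvent, so it has constant rank and is
continuously differentiable in $x$. Put $r=r_{c,P}$, $V=\partial_cH$ and
$\rho'=\partial_c\rho$. Differentiating $[H,\rho]=0$ gives
\begin{equation}\label{eq:comm}
[H,\rho']=-[V,\rho].
\end{equation}
Differentiating $\Pi^2=\Pi$ gives $\Pi\rho'\Pi=(I-\Pi)\rho'(I-\Pi)=0$. Solving
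\eqref{eq:comm} for the other two blocks yields the usual perturbation formula
\begin{equation}\label{eq:pert}
\rho'=-RV\rho-\rho VR,
\end{equation}
where $R$ equals $(H-E_0)^{-1}$ on the excited space and $0$ on the ground
space.

Let $F(t)=\tr(P(t)\rho')$, so that $F(0)=\partial_cf_P(x)$. Let $T$ be a
centered Gaussian variable of variance $\sigma^2$. By~\eqref{eq:comm},
\[
F'(t)=-i\tr\big(P(t)[H,\rho']\big)=i\tr\big([P(t),V]\rho\big).
\]
Lemma~\ref{lem:lr} bounds its modulus by $2e^{v|t|-r}$, so
\begin{equation}\label{eq:slow}
\E|F(T)-F(0)|\le\frac2v\,e^{-r}\E e^{v|T|}\le\frac4v\,e^{\sigma^2v^2/2-r}.
\end{equation}
By~\eqref{eq:pert}, $F(t)=-2\operatorname{Re}\tr(Pe^{-it(H-E_0)}RV\rho)$. Since
$H-E_0\ge\gamma$ on the excited space,
\begin{equation}\label{eq:fast}
|\E F(T)|\le2\,\norm{e^{-\sigma^2(H-E_0)^2/2}R}
\le\frac2\gamma\,e^{-\sigma^2\gamma^2/2}.
\end{equation}
Take $\sigma^2=r/v^2$ and add \eqref{eq:slow} and \eqref{eq:fast}. This gives
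$|F(0)|\le\frac4ve^{-r/2}+\frac2\gamma e^{-\gamma^2r/(2v^2)}$.
\end{proof}

\begin{lemma}[Pauli norm bound]\label{lem:pauli}
There is a constant $A\ge1$ such that $\sum_{P\in S}|\alpha_P|\le A$.
\end{lemma}

\begin{proof}
Join two non-identity strings of $S$ if their distance is at most $1$. This
graph has bounded degree, so it has a proper coloring with $\cO(1)$ colors. The
strings of a color class $\mathcal C$ have disjoint supports, so
$\tau=2^{-n}\prod_{P\in\mathcal C}(I+\sign(\alpha_P)P)$ is a density matrix. A
product of two or more of them is not local, and hence is trace-orthogonal to
$O$. Therefore
\[
1\ge\tr(O\tau)=\alpha_I+\sum_{P\in\mathcal C}|\alpha_P| .
\]
As $|\alpha_I|=2^{-n}|\tr O|\le1$, each class contributes at most $2$.
\end{proof}

We can now choose the hyperparameters. At most $\cO((1+s)^d)$ coordinates have
$r_{c,P}\le s$, so $\sum_ce^{-\mu r_{c,P}/2}=\cO(1)$. Integrating
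Lemma~\ref{lem:response} along the segment from $x$ to $z_P(x)$ gives
\[
|f_P(x)-f_P(z_P(x))|
\le C\delta_2\sum_{c\in I_P}e^{-\mu r_{c,P}}
+C\sum_{c\notin I_P}e^{-\mu r_{c,P}}
=\cO\big(\delta_2+e^{-\mu\delta_1/2}\big).
\]
For the identity, the left side is zero. Choose
$\delta_1=\Theta(\log(1/\eta))$ and $\delta_2=\Theta(\eta)$ so that the bound is
at most $\eta/A$. By Lemma~\ref{lem:pauli}, the function
\begin{equation}\label{eq:approx}
g(x)=\sum_{P\in S}\alpha_Pf_P(z_P(x))
\qquad\text{satisfies}\qquad \sup_x|g(x)-f(x)|\le\eta .
\end{equation}
This remains true for any larger $\delta_1$ and smaller $\delta_2$. Finally, set
\begin{equation}\label{eq:K}
K=\max_P|X_P|\le(1+2/\delta_2)^{\cO((1+\delta_1)^d)}
=2^{\cO(\log^{d+1}(1/\eta))},\qquad\Lambda=\sqrt{AK}.
\end{equation}

\section{Constant sample complexity}\label{app:main}

\subsection{Training error bound}

We have $g=\tilde\w\cdot\tilde\phi$ with
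$\tilde\w_{z,P}=\sqrt{|\alpha_P|}\,f_P(z)$. Since $|f_P|\le1$, we have
$\norm{\tilde\w}_2^2\le AK$, so $\tilde\w$ is feasible in~\eqref{eq:ridge}.

Let $\w^\circ$ be an exact minimizer and $h^\circ=\w^\circ\cdot\tilde\phi$. On
the sample, $h^\circ$ is the Euclidean projection of $y$ onto the convex set of
feasible predictions. Every feasible $h$ thus satisfies
\[
\norm{h-h^\circ}_N^2\le\norm{h-y}_N^2-\norm{h^\circ-y}_N^2 .
\]
For $h=h^*$ the right side is at most $\eta^2$. For $h=g$ it is at most
$(\epsilon_2+\eta)^2$, by~\eqref{eq:approx}. Hence
\begin{equation}\label{eq:train}
\norm{h^*-g}_N\le\epsilon_2+2\eta .
\end{equation}

\subsection{Prediction error bound}

We use McDiarmid's inequality~\cite{mcd}: if a function $\xi$ of $N$
independent variables changes by at most $\kappa$ when any one variable is
changed, then $\Pr[\xi\ge\E\xi+t]\le\exp(-2t^2/(N\kappa^2))$ for $t>0$.

\begin{lemma}[Second moments]\label{lem:moment}
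Let $\psi$ be a feature map, fixed before the data are drawn, with
$\norm{\psi(x)}_2^2\le a$ for all $x$. With probability at least $1-\delta$,
every vector $u$ satisfies
\[
\norm{u\cdot\psi}_\cD^2\le\norm{u\cdot\psi}_N^2
+3a\norm{u}_2^2\sqrt{\log(2/\delta)/N}.
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:quad}
\norm{u\cdot\psi}_\cD^2-\norm{u\cdot\psi}_N^2=u^\top\Gamma u,\qquad
\Gamma=\E_{x\sim\cD}\psi(x)\psi(x)^\top
-\frac1N\sum_{\ell=1}^N\psi(x_\ell)\psi(x_\ell)^\top ,
\end{equation}
and $u^\top\Gamma u\le\xi\norm{u}_2^2$, where $\xi$ is the Frobenius norm of
$\Gamma$. The matrices $\psi(x_\ell)\psi(x_\ell)^\top$ are independent and have
Frobenius norm at most $a$. Adding variances gives $\E\xi^2\le a^2/N$, and
changing one $x_\ell$ changes $\xi$ by at most $2a/N$. So with probability at
least $1-\delta$,
\[
\xi\le a\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt N
\le3a\sqrt{\log(2/\delta)/N}.\qedhere
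\]
\end{proof}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm:main}]
For each $P$, exactly one of the features $\phi(x)_{z,P}$ is nonzero. Hence
$\norm{\tilde\phi(x)}_2^2=\sum_P|\alpha_P|\le A$. Take
\[
N=\big\lceil144A^4K^2\eta^{-4}\log(2/\delta)\big\rceil,
\]
which has the stated size by~\eqref{eq:K}. Apply Lemma~\ref{lem:moment} with
$\psi=\tilde\phi$ and $u=\w^*-\tilde\w$. Since $\norm{u}_2^2\le4AK$, it gives
$\norm{h^*-g}_\cD^2\le\norm{h^*-g}_N^2+\eta^2$ with probability at least
$1-\delta$. By~\eqref{eq:approx} and~\eqref{eq:train},
\[
\norm{h^*-f}_\cD\le\norm{h^*-g}_N+2\eta\le\epsilon_2+4\eta
\le\epsilon_1+\epsilon_2 .\qedhere
\]
\end{proof}

\subsection{Computational time for training and prediction}

As in~\cite{wanner}, we count arithmetic operations and take the geometry as
given. A feature vector has $\cO(nK)$ entries. Computing it, and hence
$h^*(x)$, takes time $\cO(nK)$.

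For training we use projected gradient descent, with its textbook
analysis~\cite[Chapter 14]{ssbd}. Since $|y_\ell|\le2$, on the feasible ball we
have $\norm{\nabla L}_2\le G:=2\sqrt A\,(\Lambda\sqrt A+2)$. Start at $\w_0=0$,
and let $\w_{k+1}$ be the projection of $\w_k-\beta\nabla L(\w_k)$ onto the
ball, where $\beta=\eta^2/G^2$. By convexity,
\[
\norm{\w_{k+1}-\w^\circ}_2^2\le\norm{\w_k-\w^\circ}_2^2
-2\beta\big(L(\w_k)-L(\w^\circ)\big)+\beta^2G^2 .
\]
Sum over the first $J=\lceil\Lambda^2G^2/\eta^4\rceil$ steps. The best iterate
exceeds the minimum by at most $\Lambda^2/(2\beta J)+\beta G^2/2\le\eta^2$. The
total time is
$\cO(JNnK)=n\log(2/\delta)\,2^{\cO(\log^{d+1}(1/\epsilon_1))}$. This completes
the proof of Theorem~\ref{thm:main}.\qed

\section{Rigorous guarantees for neural networks}\label{app:nn}

\subsection{Prediction error bound}

After rounding, the error of a regular network is linear in the features
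$\phi$. The identity~\eqref{eq:quad} then applies again.

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
The mesh $\delta_2$ now appears only in the analysis. Decrease it so that also
$B^2\delta_2\le\eta$, keeping $K=\max_P|X_P|\le2^{\polylog(1/\epsilon_1)}$. For a
$B$-regular network, define
\[
u_{z,P}=w_Pf_P^{\theta_P}(z)-\alpha_Pf_P(z),
\qquad\text{so that}\qquad |u_{z,P}|\le B|w_P|+|\alpha_P| .
\]
By~\eqref{eq:approx} and the Lipschitz bound, $u\cdot\phi$ is within $2\eta$ of
$f^{\Theta,w}-f$ at every point. It suffices to show that, with probability at
least $1-\delta$, all the networks in question satisfy
\begin{equation}\label{eq:nn}
\norm{u\cdot\phi}_\cD^2\le\norm{u\cdot\phi}_N^2+\eta^2 .
\end{equation}
Indeed, this gives
$\norm{f^{\Theta,w}-f}_\cD\le\norm{f^{\Theta,w}-f}_N+5\eta
\le\norm{f^{\Theta,w}-y}_N+\epsilon_2+\epsilon_1$. Put $a=B^2+A$.

(i) Let $a_P=Bb_P+|\alpha_P|$, so that $|u_{z,P}|\le a_P$ and
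$\sum_Pa_P\le a$. Omit all $P$ with $a_P=0$. Then $u\cdot\phi=u'\cdot\psi$, where
$\psi_{z,P}=\sqrt{a_P}\,\phi_{z,P}$ and $u'_{z,P}=u_{z,P}/\sqrt{a_P}$. The map
$\psi$ does not depend on the data, $\norm{\psi(x)}_2^2\le a$, and
$\norm{u'}_2^2\le aK$. Lemma~\ref{lem:moment} gives~\eqref{eq:nn} once
$N\ge9a^4K^2\eta^{-4}\log(2/\delta)$.

(ii) Use~\eqref{eq:quad} with $\psi=\phi$. Since $\norm{u}_1\le aK$, we have
$u^\top\Gamma u\le(aK)^2\max_{i,j}|\Gamma_{ij}|$. Each entry of $\Gamma$ has mean
zero and changes by at most $1/N$ when one input changes. By McDiarmid's
inequality and a union bound, the maximum exceeds $t=\eta^2/(aK)^2$ with
probability at most $2|S|^2K^2e^{-2Nt^2}$. This is at most $\delta$ once
$N\ge(aK/\eta)^4\log(2|S|^2K^2/\delta)$.
\end{proof}

\subsection{Lower bound for unknown observables}

The proof is the usual counting argument for learning one relevant variable
among $n$.

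\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q(s)=\tanh(\tanh s)$. On a chain of $n$ qubits, take
\[
h_j(x_j)=-q(x_j)\,Z_j-\sqrt{1-q(x_j)^2}\;X_j .
\]
Each term has norm $1$, and its derivative has norm
$|q'|/\sqrt{1-q^2}\le1$. The gap is $2$, and all mixed derivatives of $H$ in
distinct coordinates vanish. For $O=Z_j$, the target is $q_j(x):=q(x_j)$.

The function $q$ is odd and is concave on $[0,1]$, and $q(1)>5/8$. So
$|q(s)|\ge5|s|/8$ on $[-1,1]$, and for $j\ne k$,
\[
\norm{q_j-q_k}_\cD^2=2\norm{q_j}_\cD^2\ge\frac{25}{96}>4\epsilon .
\]
No function therefore has prediction error at most $\epsilon$ for two different
targets.

Form each label by rounding the true value to the nearest multiple of
$2\epsilon$. A label then takes at most $1/\epsilon+2\le2/\epsilon$ values. Once
the inputs and the learner's random choices are fixed, the learner has at most
$(2/\epsilon)^N$ possible outputs, so it succeeds for at most that many $j$. By
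averaging, its success probability is at most $(2/\epsilon)^N/n$ for some $j$.

Finally, each $q_k$ is a network of the kind used in~\cite{wanner}. Set
$w_{Z_k}=1$ and all other $w_P=0$, and use one active neuron in each hidden
layer. A first weight $2$ and bias $-1$ undo the input scaling
$s\mapsto(s+1)/2$ used there, and the other active weights equal $1$. Consider
the learner that returns the first $q_k$ agreeing with every label to within
$\epsilon$. The true target qualifies, so such a $k$ exists. The output has
$W_{\max}=2$, $\norm{w}_1=1$ and training objective at most
$\epsilon^2+\lambda$.
\end{proof}

\end{document}
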